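\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Step-size Threshold for the Last Iterate of\\ Mass-spring-damper Networks on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the explicit mass-spring-damper algorithm of Yu, A\c{c}\i kme\c{s}e and Mesbahi, with entropic kinetic energy, for minimizing a sum of Lipschitz convex functions over the probability simplex. Let the step sizes \(\alpha_k\) be non-increasing, vanishing and non-summable. We prove that the iterates approach the solution set without averaging, for every instance and every choice of subgradients, if and only if \(\sqrt{k}\,\alpha_k\to0\). This condition is weaker than square summability, but it excludes every multiple of the standard schedule \(1/\sqrt{k}\). When it fails, a fixed two-node instance with piecewise linear costs has a run, with suitably chosen subgradients, whose objective error and disagreement do not tend to zero. On a product of two simplices, a cost tailored to the parameters prevents consensus while leaving no choice of subgradients. Neither centralized mirror descent nor the Euclidean version of the algorithm has such a threshold.
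\end{abstract}

\section{Introduction}
In distributed optimization, the nodes of a connected graph seek a common minimizer of the sum of their private costs, and each node talks only to its neighbors \cite{NO09}. When the decision variable is a probability distribution, it is natural to replace Euclidean steps by entropic ones \cite{BT03,DAW12}. Yu, A\c{c}\i kme\c{s}e and Mesbahi \cite{YAM20} did this for the second order dynamics of \cite{WE10}. They treat the nodes as masses with a non-quadratic kinetic energy, joined by linear springs and dampers, and prove that an explicit discretization obeys the same bound as centralized mirror descent. Their bound concerns a weighted average of the iterates, and their experiments use step sizes proportional to \(1/\sqrt{k}\).

Centralized methods converge without averaging. On a compact set, the projected subgradient method approaches the solution set for all vanishing, non-summable step sizes \cite{Sho85}. With steps \(1/\sqrt{k}\), its last iterate has error \(\mathcal{O}(\ln k/\sqrt{k})\) \cite{SZ13}. This rate is tight \cite{HLPR19} and extends to mirror descent \cite{LZ24}. The last iterate matters in a network too, since it is the decision that a node currently holds and transmits.

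However, it is not clear whether the analogy with mirror descent extends to the last iterate. The usual quasi-Fej\'er argument needs square summable steps, so it misses \(1/\sqrt{k}\). The closest negative results concern other phenomena. Entropic dynamics cycle or diverge in bilinear games \cite{MPP18,BP18}, where nothing dissipates energy. Optimistic multiplicative weights converges, but can be arbitrarily slow over a family of games \cite{Cai24,Laz26}. Mirror descent with a specially built kernel can fail to converge to a point while its values converge \cite{BP22}. Finally, entropic mirror descent with decreasing steps can have linear regret against changing losses \cite{OP18}. We take from \cite{OP18,Cai24} the idea that a very small weight acts as a long memory.

Motivated by this question, we determine exactly which non-increasing, vanishing, non-summable schedules guarantee that the last iterate approaches the solution set. The deciding quantity is \(\alpha_kt_k\), where \(t_k=\sum_{j<k}\alpha_j\) is the elapsed time. Chattering at a kink of a cost can stretch a spring at a rate of order \(\alpha_k\). A weight of size \(e^{-\Theta(t_k)}\) needs a time of order \(t_k\) to respond. By then the spring force may have changed by order \(\alpha_kt_k\), so the weight returns with that speed and overshoots.

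Our results, all for Lipschitz convex costs on a simplex or a product of simplices, are as follows.
\begin{enumerate}
\item If \(\sum_k\alpha_k=\infty\) and \(\sqrt{k}\,\alpha_k\to0\), every run on every connected graph approaches the solution set (Theorem~\ref{thm:conv}). Square summability is not needed.
\item If \(\alpha_k\) decreases to zero and \(\sqrt{k}\,\alpha_k\not\to0\), a fixed two-node instance has a run that leaves a neighborhood of the solution infinitely often (Theorem~\ref{thm:div}). This run uses particular subgradients at kinks. With one more simplex factor and a cost that depends on the parameters, the run is unique (Corollary~\ref{cor:unique}).
\item The failure needs both the network and the entropy. With one node, or with quadratic kinetic energy, all vanishing non-summable schedules work (Proposition~\ref{prop:compare}).
\end{enumerate}

We fix notation in \S\ref{sec:prelim}, prove convergence in \S\ref{sec:conv}, and construct the example in \S\ref{sec:example}. Limitations and open questions are discussed in \S\ref{sec:conclusion}.

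\section{Notation and Preliminaries}\label{sec:prelim}
We write \(x[j]\) for the \(j\)-th entry of a vector, \(\norm{\cdot}\) for the Euclidean norm, and \(\Delta_m\) for the probability simplex in \(\mathbb{R}^m\). The letter \(C\) denotes a positive constant that does not depend on the iteration and may change between occurrences.

\subsection{Graph theory}
Let \(\mathcal{G}=(\mathcal{V},\mathcal{E})\) be an undirected graph, with incidence matrix \(E\) for some orientation. For positive spring and damper constants \(s,d\in\mathbb{R}^{|\mathcal{E}|}\), put
\[
E_s=(E\diag(\sqrt{s}))\otimes I_n,\qquad L_d=(E\diag(d)E^\top)\otimes I_n .
\]
If \(\mathcal{G}\) is connected, the kernel of both \(E_s^\top\) and \(L_d\) consists of the consensus vectors, that is, those \(x=(x_i)_{i\in\mathcal{V}}\) with all \(x_i\in\mathbb{R}^n\) equal. Comparing edge by edge gives \(\norm{E_s^\top x}^2\le C\langle L_dx,x\rangle\).

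\subsection{Convex analysis}
Let \(\X_0\subset\mathbb{R}^n\) be a simplex or a finite product of simplices. Then \(\X=\X_0^{|\mathcal{V}|}\) is a product of some number \(\nu\) of simplices. It has finitely many faces, each obtained by forcing some entries to vanish. The Bregman divergence of the negative entropy is
\[
B(x,x')=\textstyle\sum_j x[j]\ln\big(x[j]/x'[j]\big),\qquad x,x'\in\X,\quad x'>0 .
\]
Pinsker's inequality gives \(B(x,x')\ge\frac12\norm{x-x'}^2\). For fixed \(x\), we have \(B(x,x')\to0\) as \(x'\to x\). Moreover,
\begin{equation}\label{eq:support}
B(x,x')\le\nu\ln(1/\mu)\quad\text{if } x'[j]\ge\mu \text{ whenever } x[j]>0 .
\end{equation}
If \(x^+\) minimizes \(\langle w,\cdot\rangle+B(\cdot,x')\) over \(\X\), the three-point inequality \cite[Lemma~2]{YAM20} states that
\begin{equation}\label{eq:three}
B(x,x^+)-B(x,x')\le\langle w,x-x^+\rangle-\tfrac12\norm{x^+-x'}^2,\qquad x\in\X .
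\end{equation}

\section{Last-iterate convergence of mass-spring-damper networks}\label{sec:conv}
In this section we recall the algorithm, derive its one-step estimates, and prove convergence below the threshold. The problem is
\begin{equation}\label{opt}\tag{P}
\text{minimize}\quad f(x)=\textstyle\sum_{i\in\mathcal{V}}f_i(x_i)\qquad\text{subject to}\quad E_s^\top x=0,\quad x\in\X .
\end{equation}
Denote its optimal value by \(f^\star\) and its solution set by \(\X^\star\). The explicit algorithm of \cite{YAM20} is
\begin{equation}\label{alg}\tag{MSD-ex}
\begin{aligned}
x^{k+1}&=\argmin_{x\in\X}\ \alpha_k\langle g^k+L_dx^k+E_su^k,x\rangle+B(x,x^k),\qquad g^k\in\partial f(x^k),\\
u^{k+1}&=u^k+\alpha_kE_s^\top x^{k+1}.
\end{aligned}
\end{equation}
A \emph{run} is any sequence \((x^k,u^k,g^k)_{k\ge1}\) that satisfies these equations. We put \(t_k=\sum_{j<k}\alpha_j\).

\begin{assumption}\label{asp}
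\leavevmode
\begin{enumerate}
\item The graph is undirected and connected, and \(s,d>0\).
\item Each \(f_i\) is convex and Lipschitz on \(\X_0\), the subgradients \(g^k\) are bounded, and \(x^1>0\).
\item The step sizes are positive, \(\alpha_k\to0\), and \(t_k\to\infty\).
\end{enumerate}
\end{assumption}

\begin{remark}
Entropic iterates stay in the relative interior of \(\X\). There, the subgradients of a Lipschitz function are bounded up to components normal to \(\X\), which do not affect the update. So the bound on \(g^k\) is no restriction.
\end{remark}

Let \(\U\) be the linear span of \(E_s^\top\X\). The component of \(u^k\) orthogonal to \(\U\) is constant and does not affect \(x^k\), so we assume \(u^k\in\U\). The uniform point is a consensus vector in the relative interior of \(\X\). Hence \(E_s^\top\X\) is a neighborhood of zero in \(\U\), and
\begin{equation}\label{eq:coercive}
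\min_{x\in\X}\langle u,E_s^\top x\rangle\le-\norm{u}/C,\qquad u\in\U .
\end{equation}
Define
\[
r(x,u)=f(x)-f^\star+\langle u,E_s^\top x\rangle,\qquad \U^\star=\{u\in\U: r(x,u)\ge0\text{ for all }x\in\X\}.
\]
The set \(\U^\star\) of multipliers is nonempty, because the affine constraint is met in the relative interior of \(\X\) \cite[Thm.~28.2]{Roc70}. It is compact by \eqref{eq:coercive}. We measure energy by
\[
V_k(x,u)=B(x,x^k)+\tfrac12\norm{u^k-u}^2,\qquad W_k=\inf\{V_k(x^\star,u^\star):x^\star\in\X^\star,\ u^\star\in\U^\star\},
\]
and dissipation by
\[
\rho(x)=\langle L_dx,x\rangle+\min_{u\in\U^\star}r(x,u),\qquad \rho_k=\rho(x^{k+1}).
\]
The function \(\rho\) is continuous and non-negative, and it vanishes exactly on \(\X^\star\).

Our first lemma adapts the one-step estimate behind \cite[Theorem~1]{YAM20}. We allow comparison points that are not optimal.

\begin{lemma}\label{lem:step}
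Under Assumption~\ref{asp}, there is a constant \(C\) such that, for all \(k\), \(x\in\X\), \(u\in\U\) and \(x^\star\in\X^\star\),
\begin{subequations}
\begin{align}
B(x,x^{k+1})-B(x,x^k)&\le\alpha_kr(x,u^k)+C\alpha_k(1+\norm{u^k})\sqrt{\rho_k}+C\alpha_k^2,\label{eq:a}\\
V_{k+1}(x^\star,u)-V_k(x^\star,u)&\le-\alpha_kr(x^{k+1},u)+C\alpha_k^2,\label{eq:b}\\
W_{k+1}-W_k&\le-\alpha_k\rho_k+C\alpha_k^2,\label{eq:c}\\
\norm{u^{k+1}-u^k}&\le C\alpha_k\sqrt{\rho_k},\label{eq:d}\\
B(x,x^k)&\le C(1+t_k).\label{eq:e}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Write \(x^+=x^{k+1}\). Since \(f\) is convex and Lipschitz, and \(g^k\) and \(\X\) are bounded,
\[
\langle g^k+L_dx^k,x-x^+\rangle\le f(x)-f(x^+)+\langle L_dx^+,x-x^+\rangle+C\norm{x^+-x^k}.
\]
Insert this in \eqref{eq:three} and complete the square in \(\norm{x^+-x^k}\). This gives
\begin{equation}\label{eq:primal}
B(x,x^+)-B(x,x^k)\le\alpha_k\big(r(x,u^k)-r(x^+,u^k)+\langle L_dx^+,x-x^+\rangle\big)+C\alpha_k^2 .
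\end{equation}
The \(u\)-update gives
\begin{equation}\label{eq:dual}
\tfrac12\norm{u^{k+1}-u}^2-\tfrac12\norm{u^k-u}^2\le\alpha_k\big(r(x^+,u^k)-r(x^+,u)\big)+C\alpha_k^2 .
\end{equation}
Both \(\norm{E_s^\top x^+}\) and \(\norm{L_dx^+}\) are at most \(C\sqrt{\rho_k}\), which proves \eqref{eq:d}. For \(u^\star\in\U^\star\) we have \(r(x^+,u^k)\ge\langle u^k-u^\star,E_s^\top x^+\rangle\), so \eqref{eq:primal} implies \eqref{eq:a}.

Add \eqref{eq:primal} and \eqref{eq:dual} with \(x=x^\star\). Since \(r(x^\star,\cdot)=0\) and \(L_dx^\star=0\),
\[
V_{k+1}(x^\star,u)-V_k(x^\star,u)\le-\alpha_k\big(r(x^+,u)+\langle L_dx^+,x^+\rangle\big)+C\alpha_k^2 .
\]
This implies \eqref{eq:b} and \eqref{eq:c}.

Finally, add \eqref{eq:primal} and \eqref{eq:dual} with \(u=0\), and sum over the iterations. With \(S_k=\sum_{j<k}\alpha_ju^j\in\U\), we get
\[
0\le V_k(x,0)\le\langle S_k,E_s^\top x\rangle+C(1+t_k),\qquad x\in\X .
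\]
By \eqref{eq:coercive}, \(\norm{S_k}\le C(1+t_k)\). The same display then gives \eqref{eq:e}.
\end{proof}

Call a sequence of index windows \([a,b]\) \emph{quiet} if \(\sum_{a\le k<b}(\alpha_k\rho_k+\alpha_k^2)\to0\), and \emph{long} if \(t_b/(1+t_a)\to\infty\). Quietness alone need not make the energy small, because a wrong spring force can be hidden behind a very small weight. The next lemma shows that it cannot stay hidden through a long window.

\begin{lemma}\label{lem:quiet}
Suppose that Assumption~\ref{asp} holds. Along any quiet and long sequence of windows,
\(\liminf\,\min_{a\le k\le b}W_k=0\).
\end{lemma}

\begin{proof}
All limits are along the sequence of windows, and we pass to subsequences freely. Constants do not depend on the window.

\emph{Step 1: a reference force.} By quietness, the least value of \(\rho_k\) in the first unit of time of the window tends to zero. Moving \(a\) forward accordingly, we may assume \(x^a\to x^\star\in\X^\star\). Then \(B(x^\star,x^a)\to0\). We may also assume that one of two cases holds.
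\begin{itemize}
\item \(u^a\to u^\infty\). Put \(R=1\), \(\tilde u=u^\infty\) and \(r_\infty=r(\cdot,u^\infty)\).
\item \(R=\norm{u^a}\to\infty\) and \(u^a/R\to\hat u\). Fix \(u^\star\in\U^\star\), and put \(\tilde u=u^\star+R\hat u\) and \(r_\infty(x)=\langle\hat u,E_s^\top x\rangle\).
\end{itemize}
In both cases \(R\ge1\), the function \(r_\infty\) is fixed and Lipschitz, and, uniformly on \(\X\),
\begin{equation}\label{eq:ref}
\norm{u^a-\tilde u}=o(R),\qquad R\,r_\infty\le r(\cdot,\tilde u)\le R\,(r_\infty+o(1)).
\end{equation}
It suffices to prove that \(r_\infty\ge0\) on \(\X\). Indeed, \eqref{eq:coercive} then excludes the second case. In the first case \(u^\infty\in\U^\star\), and so \(W_a\le V_a(x^\star,u^\infty)\to0\).

Call a face of \(\X\) \emph{bad} if \(r_\infty\) is negative somewhere on it, and suppose that \(\X\) itself is bad. Choose \(\gamma>0\) such that each bad face contains a point with \(r_\infty\le-4\gamma\). Choose \(\varepsilon>0\) with \(\varepsilon\norm{E_s^\top x}\le\gamma\) on \(\X\). Let \(m\) be the first index in \((a,b]\) with \(\norm{u^m-\tilde u}>\varepsilon R\), or \(m=b\) if there is none. Put \(\Lambda_j=t_m-t_j\) for \(a\le j\le m\).

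\emph{Step 2: the iterates are close to faces that are not bad.} Let \(r_\infty(x)\le-4\gamma\). For \(a\le k<m\), \eqref{eq:ref} gives \(r(x,u^k)\le-2\gamma R\), and we also have \(1+\norm{u^k}\le CR\). Sum \eqref{eq:a} over \(j\le k<m\), using \(C\sqrt{\rho_k}\le\gamma+C^2\rho_k/(4\gamma)\) and quietness. We obtain \(B(x,x^j)\ge R(\gamma\Lambda_j-o(1))\). Since \(B\ge0\) and \(R\ge1\), eventually
\begin{equation}\label{eq:depth}
B(x,x^j)\ge\gamma\Lambda_j-1\qquad\text{for } a\le j\le m \text{ and all } x \text{ with } r_\infty(x)\le-4\gamma .
\end{equation}
Put \(\mu_j=\exp(-(\gamma\Lambda_j-2)/\nu)\), and suppose first that \(\mu_j\le1/n\). Then \(x^j\) has an entry of size at least \(\mu_j\) in each simplex factor. Consider the face supported on the entries where \(x^j\ge\mu_j\). On this face \(B(\cdot,x^j)\le\gamma\Lambda_j-2\) by \eqref{eq:support}, so it is not bad, by \eqref{eq:depth}. Its distance from \(x^j\) is at most \(C\mu_j\). Hence \(r_\infty(x^j)\ge-C\mu_j\). The same bound holds when \(\mu_j>1/n\), because \(r_\infty\) is bounded. By \eqref{eq:ref},
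\begin{equation}\label{eq:leak}
r(x^j,\tilde u)\ge-CR\,e^{-\gamma\Lambda_j/\nu},\qquad a\le j\le m .
\end{equation}

\emph{Step 3: the springs do not move.} Sum \eqref{eq:b} with \(u=\tilde u\), and use \eqref{eq:leak}. Comparing the sum with an integral, we get
\[
\tfrac12\norm{u^j-\tilde u}^2\le o(R^2)+CR\sum_{a\le k<j}\alpha_ke^{-\gamma\Lambda_{k+1}/\nu}\le R^2\big(o(1)+Ce^{-\gamma\Lambda_j/\nu}\big).
\]
So there is a constant \(\Lambda\) such that eventually \(\norm{u^j-\tilde u}\le\varepsilon R/2\) whenever \(\Lambda_j\ge\Lambda\). Let \(j\) be the last index with \(\Lambda_j\ge\Lambda\), or \(j=a\) if there is none. In either case \(\norm{u^j-\tilde u}\le\varepsilon R/2\) and \(\Lambda_j\le\Lambda+1\). By \eqref{eq:d} and the Cauchy--Schwarz inequality,
\[
\norm{u^m-u^j}^2\le C(\Lambda+1)\textstyle\sum_{a\le k<b}\alpha_k\rho_k\to0 .
\]
Thus \(\norm{u^m-\tilde u}\le\varepsilon R\), which forces \(m=b\). Now \eqref{eq:depth} with \(j=a\) and \eqref{eq:e} give \(\gamma(t_b-t_a)-1\le C(1+t_a)\). This is impossible for long windows.
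\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{asp} holds and \(\sqrt{k}\,\alpha_k\to0\). Then every run of \eqref{alg} satisfies \(W_k\to0\). In particular, \(\dist(x^k,\X^\star)\to0\).
\end{theorem}

\begin{proof}
The hypothesis gives \(t_k=o(\sqrt{k})\), so \(\alpha_kt_k\to0\). When \(t_k\ge T\) we have \(\alpha_k^2\le(\alpha_kt_k)\alpha_k/T\). Hence, for each fixed \(A>1\),
\begin{equation}\label{eq:window}
\textstyle\sum_{k:\,T\le t_k<AT}\alpha_k^2\to0\qquad\text{as }T\to\infty .
\end{equation}
Suppose that \(\limsup_kW_k>2\varepsilon>0\). We find quiet and long windows on which \(W_k\ge\varepsilon\), contradicting Lemma~\ref{lem:quiet}.

Assume first that \(W_k\ge\varepsilon\) for all large \(k\). By \eqref{eq:window} and \eqref{eq:c}, the sum of \(\alpha_k\rho_k+\alpha_k^2\) over \(t_k<A^J\) is \(o(J)\) as \(J\to\infty\). So the sum over \(A^j\le t_k<A^{j+1}\) is at most \(1/A\) for infinitely many \(j\). Letting \(A\to\infty\) gives the required windows.

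Otherwise, there are arbitrarily large \(a\le a'\) with \(W_{a-1}<\varepsilon\), \(W_{a'}>2\varepsilon\), and \(W_k\ge\varepsilon\) on \([a,a']\). By \eqref{eq:window}, we can choose \(b\) so that \(t_b/t_a\to\infty\) and \(\sum_{a\le k<b}\alpha_k^2\to0\). By \eqref{eq:c}, \(W_k\le\varepsilon+o(1)\) on \([a,b]\). Therefore \(b<a'\), and \(W_k\ge\varepsilon\) on \([a,b]\). Using \eqref{eq:c} again,
\[
\textstyle\sum_{a\le k<b}\alpha_k\rho_k\le W_a-W_b+o(1)\le o(1).
\]
These windows are quiet and long. Hence \(W_k\to0\), and Pinsker's inequality gives the last claim.
\end{proof}

\begin{remark}
Every non-increasing square summable schedule satisfies \(\sqrt{k}\,\alpha_k\to0\). So does \(\alpha_k=(k\ln(k+1))^{-1/2}\), which is not square summable. Theorem~\ref{thm:conv} does not need monotone steps.
\end{remark}

Without the network, or without the entropy, the extra hypothesis is unnecessary. The following statement is in the spirit of the classical theorem in \cite{Sho85}, and we include it for comparison.

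\begin{proposition}\label{prop:compare}
Suppose that Assumption~\ref{asp} holds. If the graph has one node, or if \(B(x,x')\) is replaced by \(\frac12\norm{x-x'}^2\), then every run satisfies \(\dist(x^k,\X^\star)\to0\).
\end{proposition}

\begin{proof}
Lemma~\ref{lem:step} holds in both settings. We claim that Lemma~\ref{lem:quiet} holds with ``long'' weakened to \(t_b-t_a\to\infty\). With one node, \(\U=\{0\}\), and Step~1 already gives \(W_a\to0\). In the quadratic case, after Step~1 shorten the windows so that \(t_b-t_a\to\infty\) and \((t_b-t_a)\sum_{a\le k<b}\alpha_k\rho_k\to0\). Then \eqref{eq:d} gives \(m=b\) directly, and \eqref{eq:depth} with \(j=a\) contradicts the boundedness of \(B\).

Since \(\alpha_k\to0\), \eqref{eq:window} holds for the ranges \(T\le t_k<T+A\). The proof of Theorem~\ref{thm:conv} now applies, with the ranges \(jA\le t_k<(j+1)A\) in its first case and \(t_b-t_a\to\infty\) in its second.
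\end{proof}

\section{A non-convergent example}\label{sec:example}
In this section we show that the hypothesis of Theorem~\ref{thm:conv} cannot be weakened for non-increasing steps. Take two nodes joined by one edge, with any \(s,d>0\), and let \(\X_0=\Delta_3\). For a point \(x\in\Delta_3\), write \(y=x[1]-x[2]\) and \(z=x[3]\). The costs and the initial state are
\begin{equation}\label{eq:instance}
f_1=z,\qquad f_2=z+\max\{-4y,\ y,\ 2y-8z\},\qquad x_1^1=x_2^1=(\tfrac13,\tfrac13,\tfrac13),\quad u^1=0 .
\end{equation}
Since \(f_1+f_2\ge2z+|y|\), the unique minimizer is \((\frac12,\frac12,0)\), and \(f^\star=0\). Throughout this section, \(\alpha_k\) is non-increasing, \(\alpha_k\to0\) and \(t_k\to\infty\).

At each node we use the coordinates
\[
\eta=\tfrac12\ln\frac{x[1]}{x[2]},\quad \zeta=\ln\frac{x[3]}{\sqrt{x[1]x[2]}},\quad Z=e^\zeta,\qquad\text{so that}\qquad y=\frac{2\sinh\eta}{2\cosh\eta+Z},\quad z=\frac{Z}{2\cosh\eta+Z}.
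\]
Orient the edge so that \(E_s^\top x=\sqrt{s}(x_1-x_2)\). Put \(\bar s=3s/2\) and \(\bar d=3d/2\), and define
\[
p=\tfrac{\sqrt s}{2}(u[1]-u[2]),\quad P=p+\tfrac d2(y_1-y_2),\qquad c=1+\tfrac{3\sqrt s}{2}u[3],\quad q=c+\bar d(z_1-z_2).
\]
Node~2 uses subgradients of the form \((\sigma,-\sigma,1-8h)\). The following choices are valid.
\begin{itemize}
\item If \(\eta_2=0\), take \(h=0\) and any \(\sigma\in[-4,1]\).
\item If \(\eta_2>0\), take \(\sigma=1+h\). Here \(h=1\) if \(\sinh\eta_2>4Z_2\), \(h=0\) if \(\sinh\eta_2<4Z_2\), and \(h\in[0,1]\) is arbitrary in case of equality.
\end{itemize}
The entries of \(u^k\) sum to zero, so \eqref{alg} becomes
\begin{equation}\label{eq:system}
\begin{aligned}
\eta_1^{k+1}&=\eta_1^k-\alpha_kP^k, &\zeta_1^{k+1}&=\zeta_1^k-\alpha_kq^k,\\
\eta_2^{k+1}&=\eta_2^k-\alpha_k(\sigma^k-P^k), &\zeta_2^{k+1}&=\zeta_2^k-\alpha_k(2-q^k-8h^k),\\
p^{k+1}&=p^k+\tfrac s2\alpha_k(y_1^{k+1}-y_2^{k+1}),\qquad &c^{k+1}&=c^k+\bar s\alpha_k(z_1^{k+1}-z_2^{k+1}).
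\end{aligned}
\end{equation}

We build runs from two operations, both of which start and end with \(\eta_2=0\). A \emph{hold} is one step with \(\sigma^k=P^k\). A \emph{pulse} is a pair of steps \(k,k+1\) with \(\eta_2^{k+1}\in[\alpha_{k+1}/2,\,3\alpha_{k+1}]\) and \(\eta_2^{k+2}=0\).

Call a run \emph{settled} if it consists of holds from some index on, \((Z_1,Z_2,\eta_1,p)\to0\), and \(c^k\) tends to a limit \(c^\infty\in(0,1]\). By \eqref{eq:system}, a settled run satisfies
\begin{equation}\label{eq:slopes}
\zeta_1^k/t_k\to-c^\infty,\qquad\zeta_2^k/t_k\to c^\infty-2 .
\end{equation}
The run made only of holds has \(x_1^k=x_2^k\) and \(u^k=0\). It is settled, with \(c^\infty=1\).

The next lemma shows that repeated pulses raise \(z_2\) to the order of the step size, while holds let it decay.

\begin{lemma}\label{lem:control}
There is \(\delta\in(0,\frac14]\), depending only on \(s\) and \(d\), with the following property. Call a state \emph{safe} if \(c\in[-\frac14,\frac54]\) and \(Z_1\le\delta\). Cut a settled run at a large index \(k_0\), and continue it by holds and pulses, each begun in a safe state. Both operations are available in each such state. With \(o(1)\) referring to \(k_0\to\infty\), uniformly over the continuation, the following hold.
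\begin{enumerate}
\item[(i)] The quantities \(\eta_1,\eta_2,p,Z_2\) are \(o(1)\), and \(Z_i/3\le z_i\le Z_i/2\). One step changes \(c,\zeta_1,\zeta_2\) by \(o(1)\).
\item[(ii)] Over consecutive holds, \(\sum\alpha_kz_2^{k+1}=o(1)\). If the holds go on forever, then \((Z_2,\eta_1,p)\to0\).
\item[(iii)] If \(j\le k\) lie in one stretch of consecutive pulses, then
\[
\zeta_2^k\ge\min\{\zeta_2^j+t_k-t_j,\ \ln(\alpha_k/8)\}-1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put \(\xi=(\eta_1,p)\). The matrix \(M=\left(\begin{smallmatrix}-d/2&-1\\ s/2&0\end{smallmatrix}\right)\) is Hurwitz. So there are \(\mu>0\) and a norm \(|\cdot|\) with \(|(I+\alpha M)\xi|\le(1-2\mu\alpha)|\xi|\) for small \(\alpha>0\). Let \(\omega=\alpha_{k_0}+Z_2^{k_0}+|\xi^{k_0}|=o(1)\). We show by induction over the operations that \(Z_2\le2\omega\) and \(|\xi|\le C_1\omega\), for a constant \(C_1\ge1\) fixed below.

Take \(\delta\) with \(\bar d\delta\le\frac18\). During an operation that starts from a safe state satisfying these bounds, each variable in \eqref{eq:system} changes by \(o(1)\). Hence \(|P|\le\frac12\), \(Z_1\le2\delta\) and \(q\in[-\frac12,\frac32]\) throughout it. In particular, a hold is available.

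For a pulse, let \(J=[\alpha_{k+1}/2,3\alpha_{k+1}]\). For any \(a\in J\), the choice \(\sigma^k=P^k-a/\alpha_k\) lies in \([-4,1]\) and gives \(\eta_2^{k+1}=a\). The state at \(k+1\) depends continuously on \(a\). We need \(a=\alpha_{k+1}(1+h-P^{k+1})\) for an admissible \(h\). As a set-valued function of \(a\), the right side has a closed graph, and its values are nonempty closed subintervals of \(J\). Kakutani's fixed point theorem provides the required \(a\).

A step with \(h=0\) lowers \(\zeta_2\) by at least \(\alpha_k/2\). A step with \(h>0\) requires \(4Z_2^k\le\sinh(3\alpha_k)\le4\alpha_k\), and it multiplies \(Z_2\) by at most \(e^{8\alpha_k}\le2\). So the bound \(Z_2\le2\omega\) persists.

Next, \(y=(1-z)\tanh\eta\) gives \(|y_2|\le|\eta_2|\) and \(|y_1-\eta_1|\le(z_1+\eta_1^2)|\eta_1|\). Therefore
\[
|\xi^{k+1}-(I+\alpha_kM)\xi^k|\le C\alpha_k\big((\delta+o(1))|\xi^k|+|\eta_2^k|+|\eta_2^{k+1}|\big),
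\]
where \(C\) depends only on \(s\) and \(d\). For small \(\delta\), it follows that
\begin{equation}\label{eq:transverse}
|\xi^{k+1}|\le(1-\mu\alpha_k)|\xi^k|+C\alpha_k\big(|\eta_2^k|+|\eta_2^{k+1}|\big).
\end{equation}
Since \(|\eta_2|\le3\omega\), the bound \(|\xi|\le C_1\omega\) persists if \(C_1\ge6C/\mu\). This completes the induction and proves (i).

During holds, \(Z_2\) decays at least as fast as \(e^{-t/2}\), and \eqref{eq:transverse} has no forcing term. This proves (ii).

For (iii), it suffices to treat indices \(j,k\) at the ends of pulses, with \(-o(1)\) in place of \(-1\). Indeed, if \(j<k\), we may move \(j\) forward and \(k\) backward by one step where needed. Call a pulse starting at \(l\) \emph{low} if \(Z_2^l<\alpha_{l+1}/8\). Its first step lowers \(Z_2\), so its second step has \(h=1\). It therefore raises \(\zeta_2\) by at least
\[
-3\alpha_l+5\alpha_{l+1}=(t_{l+2}-t_l)-4(\alpha_l-\alpha_{l+1}).
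\]
The subtracted terms sum to at most \(4\alpha_{k_0}\). If all pulses between \(j\) and \(k\) are low, we obtain the first term of the minimum. Otherwise, the last pulse that is not low ends with \(\zeta_2\ge\ln(\alpha_k/8)-o(1)\), and we obtain the second term.
\end{proof}

We now turn to our second main result.

\begin{theorem}\label{thm:div}
Let \(s,d>0\), and let \(\alpha_k\) be non-increasing with \(\alpha_k\to0\) and \(\limsup_k\sqrt{k}\,\alpha_k>0\). Then there are \(\varepsilon>0\) and a run of \eqref{alg} on the instance \eqref{eq:instance} such that, for infinitely many \(k\),
\[
\norm{x_1^k-x_2^k}\ge\varepsilon\qquad\text{and}\qquad f_1(x_1^k)+f_2(x_1^k)-f^\star\ge2\varepsilon .
\]
\end{theorem}

\begin{proof}
By monotonicity, \(t_K\ge(K-1)\alpha_K\) and \(\sum_{K/2<k\le K}\alpha_k^2\ge K\alpha_K^2/2\). Hence \(t_k\to\infty\), \(\sum_k\alpha_k^2=\infty\), and there is \(\kappa>0\) with \(\alpha_Kt_K\ge\kappa\) for infinitely many \(K\). Put \(\beta=\bar s\kappa/72\). Fix \(v\le\min\{\frac18,\beta/512\}\), positive and small enough in terms of \(s\) and \(d\) for Step~3 below.

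Call a settled run \emph{ready} if \(c^\infty\in[v/2,2v]\). Step~1 produces a ready run. Steps~2 and~3 change any ready run, beyond any prescribed index, into another ready run in which
\begin{equation}\label{eq:spike}
z_1^k-z_2^k\ge\varepsilon:=v^2/(8\bar s)
\end{equation}
at some index beyond the prescribed one. We repeat this change, each time beyond the last index found in \eqref{eq:spike}. The resulting runs agree on longer and longer initial segments, and their limit is a run that satisfies \eqref{eq:spike} infinitely often. Since \(f_1+f_2\ge2z\), this proves the theorem.

\emph{Step 1: a ready run.} Cut the run made only of holds at a large \(k_0\). Apply pulses until one of them ends with \(c\le v\), and hold afterwards. As long as \(c\ge3v/4\) we have \(q\ge v/2\). So \(Z_1\) decays exponentially from \(Z_1^{k_0}=o(1)\), and \(\sum\alpha_kz_1^{k+1}=o(1)\). Thus \(c\le1+o(1)\), and the states are safe.

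If the pulses never stopped, Lemma~\ref{lem:control}(iii) would give \(z_2^k\ge\alpha_k/72\) for all large \(k\). Since \(\sum_k\alpha_k\alpha_{k+1}=\infty\), this would drive \(c\) to \(-\infty\). So the pulses stop, with \(c=v+o(1)\). By Lemma~\ref{lem:control}(ii), the holds change \(c\) by \(o(1)\) in total. The resulting run is ready.

\emph{Step 2: loading the spring.} Take a ready run and a large \(K\) with \(\alpha_Kt_K\ge\kappa\). Put \(T=t_K\), so that \(\alpha_k\ge\kappa/T\) for \(k\le K\). Here \(o(1)\) and \(O(1)\) refer to \(K\to\infty\). Let \(k_0\) be the first index with \(t_{k_0}\ge T/8\). By \eqref{eq:slopes},
\begin{equation}\label{eq:start}
\zeta_1^{k_0}\le-vT/32,\qquad\zeta_2^{k_0}\ge-T/4 .
\end{equation}
Apply pulses from \(k_0\) until one of them ends at an index \(m\) where
\[
\text{(a) } c^m\le-v,\qquad\text{or}\qquad\text{(b) } Z_1^m>T^{-2},\qquad\text{or}\qquad\text{(c) } t_m\ge T-1 .
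\]
Then \(m\le K\). On \([k_0,m]\) we have \(Z_1\le2T^{-2}\), so \(\sum\alpha_kz_1^{k+1}=o(1)\). Consequently
\begin{equation}\label{eq:range}
-v-o(1)\le c^k\le2v+o(1),\qquad k_0\le k\le m,
\end{equation}
and the states are safe. We show that (b) and (c) do not occur.

Let \(j\) be the first index in \([k_0,m]\) with \(c^j\le v/4\), or \(j=m\) if there is none. Put
\[
\tau=\min\{3T/8+1,\ t_j+\ln(\bar s\kappa/v)\},
\]
and note that the logarithm is positive. We claim that
\begin{equation}\label{eq:pump}
z_2^k\ge\kappa/(72T)\qquad\text{whenever } k\le m \text{ and } t_k\ge\tau .
\end{equation}
If \(t_k\ge3T/8+1\), this follows from \eqref{eq:start} and Lemma~\ref{lem:control}(iii), applied from \(k_0\). Otherwise \(t_k\ge t_j+\ln(\bar s\kappa/v)\). Then \(j<m\), and \(c\) has fallen by at least \(v/8\) between \(k_0\) and \(j\). By \eqref{eq:system}, \(Z_2^i\ge v/(8\bar sT)\) for some \(i\in(k_0,j]\). Lemma~\ref{lem:control}(iii), applied from \(i\), gives \(\zeta_2^k\ge\ln(\kappa/(8T))-1\). This proves \eqref{eq:pump}.

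By \eqref{eq:pump}, after time \(\tau\) the variable \(c\) falls at a rate of at least \(\beta/T\), up to a total error of \(o(1)\). In view of \eqref{eq:range},
\[
t_m\le\tau+4vT/\beta\le\tau+T/128 .
\]
This excludes (c), and it shows that \(t_m-t_j\le T/128+O(1)\). Before \(j\) we have \(q>0\), so \(\zeta_1\) decreases. From \(j\) to \(m\) we have \(q\ge-2v\). Hence, by \eqref{eq:start},
\[
\zeta_1^m\le-vT/32+vT/64+O(1),
\]
which excludes (b). Therefore \(c^m=-v+o(1)\) and \(Z_1^m=o(1)\).

\emph{Step 3: releasing the spring.} Hold from \(m\) on, and consider \(H_k=(c^k)^2+\bar sZ_1^k\). We have \(H_m=v^2+o(1)\). We prove by induction that
\begin{equation}\label{eq:energy}
|H_k-v^2|\le v^2/2,\qquad k\ge m .
\end{equation}
In this step the constants in \(O(\cdot)\) depend only on \(s\) and \(d\). While \eqref{eq:energy} holds, \(|c|\le3v/2\) and \(Z_1=O(v^2)\), so the state is safe for small \(v\). Put
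\[
a_k=\bar s\alpha_kz_1^{k+1},\qquad b_k=\bar s\alpha_kz_2^{k+1},\qquad\text{so that}\quad c^{k+1}-c^k=a_k-b_k .
\]
By Lemma~\ref{lem:control}(ii), the partial sums of \(b_k\) are \(o(1)\). Those of \(a_k\) are then at most \(3v\). We also have
\[
q^k=c^k+O(v^2)+o(1),\qquad a_k=\tfrac12\bar s\alpha_kZ_1^k\big(1+O(v^2)+o(1)\big).
\]
Since \(Z_1^{k+1}=Z_1^ke^{-\alpha_kq^k}\), it follows that
\[
\bar s(Z_1^{k+1}-Z_1^k)=-2a_k\big(c^k+O(v^2)+o(1)\big),\qquad (c^{k+1})^2-(c^k)^2=(a_k-b_k)\big(2c^k+o(1)\big).
\]
The terms \(2a_kc^k\) cancel, leaving
\begin{equation}\label{eq:increment}
|H_{k+1}-H_k|\le\big(O(v^2)+o(1)\big)a_k+b_k .
\end{equation}
Summation gives \(|H_{k+1}-v^2|\le O(v^3)+o(1)\). This is at most \(v^2/2\) when \(v\) is small and \(K\) is large, which proves \eqref{eq:energy}.

The series \(\sum a_k\) and \(\sum b_k\) converge. So \(c^k\) converges, and by \eqref{eq:increment} so do \(H_k\) and \(Z_1^k\). Because \(\sum a_k<\infty\) and \(t_k\to\infty\), the limit of \(Z_1^k\) is zero. By \eqref{eq:energy}, \(|c^\infty|\in[v/2,2v]\). The limit \(c^\infty\) is positive, since otherwise \(Z_1\) would eventually increase. Together with Lemma~\ref{lem:control}(ii), this shows that the new run is ready.

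Finally, \(c\) passes from a negative to a positive value in steps of size \(o(1)\). At some index \(k\ge m\) we thus have \(c^k=o(1)\), and \eqref{eq:energy} gives \(\bar sZ_1^k\ge v^2/2-o(1)\). Since \(z_1\ge Z_1/3\) and \(z_2=o(1)\), \eqref{eq:spike} follows.
\end{proof}

\begin{remark}
Theorem~\ref{thm:div} is consistent with the averaged bound of \cite[Theorem~1]{YAM20}, because the excursions become increasingly rare. It shows that the quantity bounded there need not tend to zero at the last iterate: it is at least \(d\varepsilon^2/2\) infinitely often. The experiments of \cite{YAM20} use linear costs, whereas our example needs kinks.
\end{remark}

Combining the two theorems gives the threshold.

\begin{corollary}\label{cor:iff}
Let \(\alpha_k\) be non-increasing, with \(\alpha_k\to0\) and \(\sum_k\alpha_k=\infty\). Then \(\dist(x^k,\X^\star)\to0\) for all instances and runs of \eqref{alg} satisfying Assumption~\ref{asp} if and only if \(\sqrt{k}\,\alpha_k\to0\). The same holds if \(\X_0\) is restricted to be a single simplex.
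\end{corollary}

\begin{remark}
The schedules that pass this test cannot achieve a uniform \(\mathcal{O}(1/\sqrt{K})\) error, however the iterates are averaged. To see this, take \(K\) with \(t_K\ge1\), let \(f_i(x_i)=x_i[1]/t_K\) on \(\Delta_2\), and start from the uniform point with \(u^1=0\). The first \(K\) iterates satisfy \(x_i^k[1]\ge1/(1+e)\). So any convex combination of them has error at least \(1/((1+e)t_K)\), while \(t_K=o(\sqrt{K})\).
\end{remark}

The run in Theorem~\ref{thm:div} selects subgradients at kinks. This freedom can be removed by the standard device of taking a supremum of affine minorants \cite{NY83}, with one more variable serving as a clock.

\begin{corollary}\label{cor:unique}
Let \(s\), \(d\) and \(\alpha_k\) be as in Theorem~\ref{thm:div}. There are two Lipschitz convex costs on \(\X_0=\Delta_3\times\Delta_2\), depending on these parameters, with the following property. Started from the uniform point with \(u^1=0\), \eqref{alg} meets only points where the costs are differentiable, and its uniquely determined iterates satisfy \(\limsup_k\norm{x_1^k-x_2^k}>0\).
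\end{corollary}

\begin{proof}
Write points of \(\Delta_2\) as \((\theta,1-\theta)\). Let \(\theta_k\) be the iterates of entropic mirror descent on the function \(\theta^2\), with steps \(\alpha_k\) and \(\theta_1=\frac12\). This sequence is strictly decreasing. With \(x_2^k\) and \(g_2^k\) taken from the run of Theorem~\ref{thm:div}, define
\[
\tilde f_1(x,\theta)=f_1(x)+\theta^2,\qquad
\tilde f_2(x,\theta)=\sup_j\big\{f_2(x_2^j)+\langle g_2^j,x-x_2^j\rangle+\theta^2-(\theta-\theta_j)^2\big\}.
\]
The terms of the supremum are affine with bounded slopes, and they are at most \(f_2(x)+\theta^2\). So \(\tilde f_2\) is convex and Lipschitz.

At \((x_2^k,\theta_k)\), the \(k\)-th term exceeds every other term by at least \(\min_{j\ne k}(\theta_k-\theta_j)^2>0\). Thus \(\tilde f_2\) is affine near this point, with gradient \((g_2^k,2\theta_k)\). By induction, both nodes have clock value \(\theta_k\) at iteration \(k\), the spring and damper exert no force on the clock, and the \(\Delta_3\) components follow the run of Theorem~\ref{thm:div}.
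\end{proof}

\section{Conclusions}\label{sec:conclusion}
For non-increasing, vanishing and non-summable step sizes, the last iterate of the explicit entropic mass-spring-damper algorithm is guaranteed to approach the solution set, for Lipschitz convex costs on the simplex, exactly when \(\alpha_k=o(1/\sqrt{k})\). At the standard schedule \(1/\sqrt{k}\), the averaging in \cite{YAM20} therefore cannot be dropped, although centralized mirror descent does not need it.

Our negative result is a worst-case statement. It uses two nodes and iterates that return exactly to a kink, and we do not claim that it survives perturbations of the initial state. It remains open whether non-convergence can occur on an open set of initial states, and what last-iterate rates hold below the threshold.

\begin{thebibliography}{99}
\bibitem{BP18} J.~P. Bailey and G.~Piliouras. Multiplicative weights update in zero-sum games. In \emph{ACM Conference on Economics and Computation}, 2018.
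\bibitem{BT03} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31(3):167--175, 2003.
\bibitem{BP22} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Mathematical Programming}, 195:553--603, 2022.
\bibitem{Cai24} Y.~Cai, G.~Farina, J.~Grand-Cl\'ement, C.~Kroer, C.-W. Lee, H.~Luo, and W.~Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. In \emph{Advances in Neural Information Processing Systems}, 2024.
\bibitem{DAW12} J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright. Dual averaging for distributed optimization: Convergence analysis and network scaling. \emph{IEEE Transactions on Automatic Control}, 57(3):592--606, 2012.
\bibitem{HLPR19} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{Conference on Learning Theory}, 2019.
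\bibitem{Laz26} J.~Lazarsfeld, A.~Barakat, G.~Piliouras, A.~Varvitsiotis, and A.~Wibisono. When and why is optimistic multiplicative weights slow? The geometry of energy dissipation. arXiv:2605.13242, 2026.
\bibitem{LZ24} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In \emph{International Conference on Learning Representations}, 2024.
\bibitem{MPP18} P.~Mertikopoulos, C.~Papadimitriou, and G.~Piliouras. Cycles in adversarial regularized learning. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2018.
\bibitem{NO09} A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Transactions on Automatic Control}, 54(1):48--61, 2009.
\bibitem{NY83} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{OP18} F.~Orabona and D.~P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 716:50--69, 2018.
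\bibitem{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{SZ13} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{International Conference on Machine Learning}, 2013.
\bibitem{Sho85} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{WE10} J.~Wang and N.~Elia. Control approach to distributed optimization. In \emph{Allerton Conference on Communication, Control, and Computing}, 2010.
\bibitem{YAM20} Y.~Yu, B.~A\c{c}\i kme\c{s}e, and M.~Mesbahi. Mass-spring-damper networks for distributed optimization in non-Euclidean spaces. \emph{Automatica}, 112:108703, 2020. arXiv:1808.01999.
\end{thebibliography}

\end{document}
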